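# Sharp Error Factor of a Single Weighted Blowup of Kullback Information and Application to Multinomial Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**—One weighted blowup of the Kullback information gives an upper bound for the learning coefficient, and we ask how inaccurate the best such bound can be. At an interior zero of an analytic Kullback information with $d\ge2$ parameters, we show that the worst-case factor is exactly $d/2$ if all analytic coordinates are allowed. It is exactly $\max\{d/2,(d+j)/(j+1)\}$ if only polynomial coordinate changes of degree at most $j$ are allowed. The proof constructs the blowup together with a lower bound for the coefficient. For suitable true distributions and priors supported in the interior, we also show that mixtures of many trinomial distributions force an error factor of at least $4/3-\varepsilon$, and mixtures with $n\ge4$ categories a factor of at least $(n-1)/2-\varepsilon$.

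## 1. Introduction

Mixture models and other machines with hidden structure have degenerate Fisher information. Their Bayes learning curves are governed by the largest pole $-\lambda$ of the zeta function of the Kullback information $H$ [12], and finding $\lambda$ generally requires a resolution of singularities. Matsuda and Watanabe [7] proposed building the resolution from weighted blowups, and obtained $\lambda=3/2$ for a mixture of two trinomial distributions. That value was extended to any number of categories in [13].

A weighted blowup supplies a candidate for $\lambda$ at once: the sum of the weights divided by the weighted degree of $H$. We call this number its *index*. In the mixture computation of [7], the first blowup has index $9/6$, which is already the answer. In Example 4 of the same paper, the index $31/30$ is reported as the learning coefficient. However, the function there changes sign along a smooth surface, so its coefficient is at most $1$. These two computations suggest a question. *How far from $\lambda$ can the best single weighted blowup be?*

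The index is always an upper bound for $\lambda$ (see [6]), and its infimum over analytic coordinates is the reciprocal of Varchenko's height. In two variables this infimum equals $\lambda$ [11], [8]; see also [5], [2] and the algorithm in [10]. In more variables the equality can fail [11], and the exact formula of [3] needs coordinates with fractional powers. The only general comparison we know is the classical inequality $1/\mu\le\lambda\le d/\mu$, where $\mu$ is the order of vanishing. It gives the factor $d$.

In this paper we determine the optimal factor at an interior zero, for every $d\ge2$ and every degree of coordinate change. It is $d$ in fixed coordinates, $(d+1)/2$ in linear coordinates and $d/2$ in analytic coordinates. We then construct multinomial mixtures in which every weighted blowup centred at an interior zero misses $\lambda$.

## 2. Bayes Learning

Let $q(x)$ be the true distribution, $p(x|\omega)$ a learning machine with $\omega\in\mathbf R^d$, and $\varphi\in C_0^\infty$ a prior. Put

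$$H(\omega)=\int q(x)\log\frac{q(x)}{p(x|\omega)}\,dx,\qquad \zeta(z)=\int H(\omega)^z\varphi(\omega)\,d\omega .$$

Under the conditions of [12], the average generalization error for $N$ samples is $\lambda/N+o(1/N)$.

For a real analytic germ $H\not\equiv0$ with $H(0)=0$, the *local coefficient* is

$$\lambda(H)=\sup\{\gamma:\ |H|^{-\gamma}\text{ is integrable near }0\in\mathbf R^d\}.$$

The learning coefficient of a machine is at most the local coefficient at any zero where $\varphi>0$. It is the minimum of these if $\varphi$ is positive at all zeros in its support. If $\operatorname{vol}\{|H|\le\epsilon\}\ge c\,\epsilon^\gamma$ for small $\epsilon$ in every neighbourhood of $0$, then $\lambda(H)\le\gamma$.

Let $\lambda_{\mathbf C}(H)$ be the supremum of those $\gamma$ for which $|H|^{-2\gamma}$ is integrable near $0\in\mathbf C^d$. We use three known facts.

* **(F1)** $\lambda(H)\ge\lambda_{\mathbf C}(H)$ [9, Corollary 2]. The proof there compares the divisors of a resolution defined over $\mathbf R$, and applies unchanged to analytic germs.
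* **(F2)** $\lambda_{\mathbf C}$ is lower semicontinuous under uniform convergence on a complex neighbourhood of $0$ [4, Theorem 0.2].
* **(F3)** $\lambda_{\mathbf C}$ does not increase under restriction to a complex submanifold through $0$ on which the function is not identically zero [4, Proposition 2.2].

## 3. Proposed Method

A weight is a vector $s=(s_1,\dots,s_d)$ of nonnegative rational numbers, and $|s|=\sum s_i$. The *order* $\deg_sF$ of a power series is the least weighted degree of a monomial occurring in it.

Let $\mathcal G_\infty$ be the set of analytic germs $g$ with $g(0)=0$ and $\det g'(0)\ne0$. For $j\ge1$, let $\mathcal G_j$ consist of those that are polynomial maps of degree at most $j$. Let $\mathcal G_0$ contain only the identity.

**Index of a Weighted Blowup.** The index of the blowup with weight $s$ in the coordinates $g$ is $|s|/\deg_s(H\circ g)$. It is unchanged when $s$ is rescaled. For integer weights, the Jacobian vanishes to order $|s|-1$ along the exceptional divisor, so minus the index is the candidate pole of that divisor. Define

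$$\Lambda_j(H)=\inf_{g\in\mathcal G_j,\ s}\ \frac{|s|}{\deg_s(H\circ g)} .$$

Expanding in powers of $t$ shows that $\deg_sF\ge\gamma$ if and only if $F(t^{s_1}u_1,\dots,t^{s_d}u_d)=O(t^\gamma)$ uniformly for small real $u$. These points fill a box of volume $c\,t^{|s|}$, so every index is at least $\lambda(H)$. The same criterion shows that

$$|F|\le C|G|\ \text{ near }0\quad\Longrightarrow\quad\deg_sF\ge\deg_sG.\tag{1}$$

Put

$$C(d,j)=\max\Big\{\frac d2,\ \frac{d+j}{j+1}\Big\},\qquad C(d,\infty)=\frac d2 .$$

**Theorem 1** *Let $d\ge2$, and let $H\not\equiv0$ be a real analytic germ with $H(0)=0$. For each integer $j\ge0$, the procedure below gives coordinates in $\mathcal G_j$, a weight $(\kappa,1,\dots,1)$ with index $\lambda_+$, and a number $\lambda_-$ such that*

$$\lambda_-\le\lambda(H)\le\lambda_+\le C(d,j)\,\lambda_- .$$

*Consequently $\lambda(H)\le\Lambda_j(H)\le C(d,j)\lambda(H)$ for $0\le j\le\infty$.*

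Thus cubic coordinate changes already achieve the factor $d/2$ when $d=3$, and quadratic ones do so when $d\ge4$.

The procedure adapts Varchenko's shears in two variables [11]. In higher dimension, the point is that a factor which obstructs the estimate must be a real graph over the other $d-1$ variables. One shear therefore removes it.

Write $\omega=(x,y)\in\mathbf R\times\mathbf R^{d-1}$. For rational $\kappa\ge1$, let $v=v(\kappa)$ be the order of $H$ for the weight $(\kappa,1,\dots,1)$, and let $H_\kappa$ be the sum of the terms of that weighted degree. Define:

* $R(\kappa)=v(\kappa)/(\kappa+1)$;
* $D(\kappa)$ and $E(\kappa)$, the largest and smallest exponents of $x$ in $H_\kappa$;
* $M(\kappa)$, the largest multiplicity of an irreducible complex factor of $H_\kappa$ that involves $x$.

The function $v$ is the minimum of finitely many affine functions with integer coefficients. Its left derivative is $D$ and its right derivative is $E$. Hence

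$$R'_-=\frac{D-R}{\kappa+1},\qquad R'_+=\frac{E-R}{\kappa+1}.\tag{2}$$

**Lemma 1** *If $D\ge R$ at $\kappa$, then $\lambda(H)\ge1/\max\{R,M\}$.*

**Proof.** As $\tau\to+0$, the functions $\tau^{-v}H(\tau^\kappa x,\tau y)$ converge locally uniformly to $H_\kappa$. Each has the same complex threshold as $H$. By (F1) and (F2), $\lambda(H)\ge\lambda_{\mathbf C}(H_\kappa)$.

The product of the distinct irreducible factors of $H_\kappa$ that involve $x$ has nonzero discriminant in $x$. Choose $\theta\in\mathbf C^{d-1}\setminus\{0\}$ at which neither this discriminant nor the coefficient of $x^D$ in $H_\kappa$ vanishes. Then, for any branch of $t^\kappa$,

$$F(x,t):=H_\kappa(x,t\theta)=c\,t^{v-\kappa D}\prod_i(x-r_it^\kappa)^{m_i},$$

where the $r_i$ are distinct and $m_i\le M$. The hypothesis gives $v-\kappa D\le v-\kappa R=R$.

Let $\gamma<1/\max\{R,M\}$. The factorization shows that $|F|^{-2\gamma}$ is locally integrable on $\mathbf C^2\setminus\{0\}$. The dilation $(x,t)\mapsto(2^{-\kappa}x,2^{-1}t)$ multiplies its integral over a shell by $2^{2\gamma v-2(\kappa+1)}<1$. Summing over shells gives integrability at the origin. Now apply (F3). ∎

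**Lemma 2** *If $M>R$ at $\kappa$, then the factor of multiplicity $M$ is a constant multiple of $x-\psi(y)$. Here $\psi$ is a real homogeneous polynomial of degree $\kappa$, and $\psi=0$ if $\kappa$ is not an integer. In particular, $v\ge\kappa M$.*

**Proof.** A factor of $H_\kappa$ is quasi-homogeneous. If its multiplicity exceeds $R$, its weighted degree is less than $\kappa+1\le2\kappa$. The only monomial involving $x$ with such a degree is $x$ itself. So the factor has the stated form, with $\psi$ possibly complex.

Two non-proportional factors of this kind would give $v>2\kappa R\ge v$. The factor is therefore unique. Since $H_\kappa$ is real, so is $\psi$. ∎

**Procedure.** Make a linear change of coordinates so that $x^\mu$ occurs in $H$, where $\mu$ is the order of vanishing. Set $k=1$.

1. If $M(k)\le R(k)$ or $k=j+1$, stop with $\kappa=k$.
2. Otherwise substitute $x+\psi(y)$ for $x$, with $\psi$ from Lemma 2. Choose a rational point $\kappa\in[k,k+1]$ at which the new function $R$ is largest.
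3. If $\kappa<k+1$, stop. Otherwise increase $k$ by one and return to step 1.

The outputs are

$$\lambda_+=\frac{\kappa+d-1}{v(\kappa)},\qquad\lambda_-=\frac1{\max\{R(\kappa),M(\kappa)\}}.$$

**Proof of Theorem 1.** We claim that $D(k)\ge R(k)$ whenever step 1 is reached. Initially $D(1)=\mu$ and $R(1)=\mu/2$.

The substitution in step 2 is quasi-homogeneous for the weight $(k,1,\dots,1)$. It preserves $v(k)$ and makes $E(k)=M(k)>R(k)$. By (2), $R$ increases to the right of $k$, so the maximizer satisfies $\kappa>k$. A rational maximizer exists because $R$ is monotone between the rational breakpoints of $v$. At the maximizer $R'_-\ge0$, so $D(\kappa)\ge R(\kappa)$. This proves the claim.

If the procedure stops in step 3, then $\kappa$ is an interior maximum, so also $E(\kappa)\le R(\kappa)$. Moreover, $\kappa$ is not an integer. If $M>R$ held there, Lemma 2 would give $M=E\le R$, a contradiction.

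On termination we therefore have $D\ge R$, and either $M\le R$ or $\kappa=j+1$. Lemma 1 gives $\lambda_-\le\lambda(H)$. If $M\le R$, then

$$\frac{\lambda_+}{\lambda_-}=\frac{\kappa+d-1}{\kappa+1}\le\frac d2,$$

because $(d-2)(\kappa-1)\ge0$. If $M>R$, then $\kappa=j+1$, and Lemma 2 gives

$$\frac{\lambda_+}{\lambda_-}=\frac{(\kappa+d-1)M}{v}\le\frac{d+j}{j+1}.$$

For $j\ge1$, the total coordinate change is a linear map composed with one shear of degree at most $j$. For $j=0$, the weight is $(1,\dots,1)$ and the linear change can be omitted. The case $j=\infty$ follows from $\Lambda_\infty\le\Lambda_j$ by letting $j\to\infty$. ∎

**Example 1** *Let $H=\omega_1^2+\omega_2^3+\omega_3^5+\omega_1^2\omega_2$, as in [7], and let $j\ge1$. With $x=\omega_1$ we have $v(\kappa)=\min\{2\kappa,3\}$. The procedure stops at $\kappa=3/2$ and gives $5/6\le\lambda(H)\le7/6$.*

**Sharpness.** To bound indices from below in all coordinates, we use the following lemma.

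**Lemma 3** *Let $L_1,\dots,L_h$ be linearly independent complex linear forms, and let $e\ge2$. If $\deg_s\sum_iL_i^e\ge\gamma$, then $|s|\ge h\gamma/e$.*

**Proof.** Set all but $h$ of the variables to zero, in such a way that the forms stay independent. This does not lower the order, so we may assume $h=d$.

The $(i,k)$ entry of the Hessian of $\sum L_i^e$ has order at least $\gamma-s_i-s_k$. Its determinant therefore has order at least $h\gamma-2|s|$. This determinant is a nonzero multiple of $\prod L_i^{e-2}$.

By independence, there is a permutation $\pi$ such that $u_{\pi(i)}$ occurs in $L_i$ for every $i$. Hence $\sum\deg_sL_i\le|s|$, and $(e-2)|s|\ge h\gamma-2|s|$. ∎

**Theorem 2** *For every $d\ge2$ and $0\le j\le\infty$, the supremum of $\Lambda_j(H)/\lambda(H)$ equals $C(d,j)$. This remains true if $H$ is restricted to Kullback informations of $d$-parameter families of trinomial distributions with a unique true parameter.*

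**Proof.** Let $F$ be a polynomial with $F(0)=0$, and let $K\ge4$ be even. For $\omega$ near $0$, take the cell probabilities

$$\tfrac13+F(\omega),\qquad\tfrac13+|\omega|^K,\qquad\tfrac13-F(\omega)-|\omega|^K,$$

with true parameter $0$. Then $H\asymp F^2+|\omega|^{2K}$, where $\asymp$ means equality up to bounded positive factors. Similar perturbations of powers appear in [11] and [9].

We use two choices of $F$: a nondegenerate indefinite quadratic form $Q$, and $F_j=x-\sum_iy_i^{j+1}$. For both,

$$\operatorname{vol}\{|F|\le\epsilon,\ |\omega|\le C\epsilon^{1/K}\}\ge c\,\epsilon^{1+(d-1)/K}.$$

For $F_j$, integrate first in $x$. For $Q$, rescale the ball to unit size and take a thin neighbourhood of a smooth piece of $\{Q=0\}$. Thus $\lambda(H)\le\frac12+\frac{d-1}{2K}$.

Normalize $s$ so that $\deg_s(H\circ g)=2$. By (1), $F\circ g$ has order at least $1$, and so does each of its homogeneous parts.

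If $F=Q$, the quadratic part of $F\circ g$ is a sum of $d$ squares of independent complex linear forms. Lemma 3 gives $|s|\ge d/2$. Hence $\Lambda_\infty(H)\ge d/4$.

Next let $F=F_j$ with $1\le j<\infty$, and let $g\in\mathcal G_j$ have linear part $(L_1,\dots,L_d)$. Since $\deg g\le j$, the parts of $F\circ g$ of degrees $1$ and $j+1$ are $L_1$ and $-\sum_{i\ge2}L_i^{j+1}$. Every variable in $L_1$ has weight at least $1$. Say $u_1$ is one of them, and eliminate it by the equation $L_1=0$.

Each monomial containing $u_1$ is replaced by monomials containing another variable of weight at least $1$. So the order of $\sum_{i\ge2}L_i^{j+1}$ remains at least $1$. The forms $L_2,\dots,L_d$ also remain independent. Lemma 3 gives

$$|s|\ge1+\frac{d-1}{j+1}=\frac{d+j}{j+1}.$$

For $j=0$ the same inequality holds because every variable occurs in $F_0$. Hence $\Lambda_j(H)\ge\frac{d+j}{2(j+1)}$. Let $K\to\infty$ in both families and use Theorem 1. ∎

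## 4. Application to Mixtures of Multinomial Distributions

The families in Theorem 2 were designed to be extremal. We now show that the gap also occurs in ordinary mixtures, with no constraints among the components.

Consider a mixture of $l$ multinomial distributions with $m$ trials and $n$ categories. Put $\nu=n-1$, and identify the simplex of cell probabilities affinely with a simplex $\Delta\subset\mathbf R^\nu$. We may choose $\Delta$ to contain any given finite set in its interior.

A parameter $\omega=(a_i,b_i)_{i\le l}$ defines the mixing measure $\mu_\omega=\sum a_i\delta_{b_i}$. The true mixing measure $\mu_*$ will have finite support $Z$ in the interior of $\Delta$, with $0\in Z$. Let $\omega_*$ be the parameter with $\mu_{\omega_*}=\mu_*$ in which the first $|Z|-1$ components lie at the points of $Z\setminus\{0\}$ and all the others lie at $0$ with equal weights.

**Theorem 3** *Assume that $\varphi\in C_0^\infty$ is supported in the interior of the parameter space and that $\varphi(\omega_*)>0$. Let $\lambda$ be the learning coefficient. Let $\Lambda$ be the infimum of the index over all interior zeros of $H$, all analytic coordinates centred there, and all weights.*

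*(a) For $n=3$ and $m=16$, there is a true distribution with $46$ components such that, for every $l\ge48$,*

$$\lambda\le\frac l4+60,\qquad\Lambda\ge\frac l3 .$$

*(b) For every $n\ge4$ and $\varepsilon>0$, there are $m$ and a true distribution such that $\Lambda\ge\big(\frac{n-1}2-\varepsilon\big)\lambda$ for all sufficiently large $l$.*

Let $\mathcal P$ be the space of polynomials of degree at most $m$ on $\mathbf R^\nu$, with a fixed norm. The multinomial probabilities, as functions of $b$, form a basis of $\mathcal P$. Since $q>0$, near every zero of $H$ we have

$$H(\omega)\asymp\|T_\omega\|^2,\qquad T_\omega(f)=\int f\,d(\mu_\omega-\mu_*)\quad(f\in\mathcal P).\tag{3}$$

Put $I=\{f\in\mathcal P:f|_Z=0\}$ and $J=\{f\in I:\nabla f|_Z=0\}$. Fix $r$ with $|Z|\le r<l$, and call the last $l-r$ components *free*.

**Lemma 4** *Suppose that every neighbourhood of the value of $(a_i,b_i)_{i>r}$ at $\omega_*$ contains, for all small $\eta>0$, a set of volume at least $c\,\eta^\gamma$ on which*

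$$\Big|\sum_{i>r}a_if(b_i)\Big|\le\begin{cases}C\eta\,\|f\|&(f\in I),\\ C\eta^2\|f\|&(f\in J).\end{cases}$$

*Then $\lambda\le nr/2+\gamma/4$.*

**Proof.** Write $(a_i^*,z_i)$ for the components of $\omega_*$. Fix free components in the given set, and put $A(f)=\sum_{i>r}\big(a_if(b_i)-a_i^*f(0)\big)$.

Extend $A|_J$ to a functional $B$ on $\mathcal P$ of norm $O(\eta^2)$. On $I$, the functional $A-B$ has norm $O(\eta)$ and vanishes on $J$. So it equals $\sum_{i\le r}\beta_i\cdot\nabla f(z_i)$ there, with $\beta_i=O(\eta)$. What remains vanishes on $I$ and is a combination of evaluations on $Z$. Thus

$$A(f)=\sum_{i\le r}\big(\alpha_if(z_i)+\beta_i\cdot\nabla f(z_i)\big)+B(f),\qquad\alpha_i=O(\|A\|+\eta).$$

For $i\le r$, set $a_i=a_i^*-\alpha_i$ and $b_i=z_i-\beta_i/a_i$. If the neighbourhood is small, these values are close to those at $\omega_*$. Taylor's formula gives $\|T_\omega\|=O(\eta^2)$. Taking $f=1$ shows that a further change of $a_1$ by $O(\eta^2)$ makes the weights sum to $1$.

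The estimate persists when the other $nr-1$ coordinates of the first $r$ components move by at most $\eta^2$. By (3) and Fubini's theorem, $\{H\le C\eta^4\}$ has prior mass at least $c\,\eta^{2nr+\gamma}$. ∎

For the lower bounds on $\Lambda$, fix an interior zero $\omega_0$ of $H$, analytic coordinates centred there, and a weight $s$. Normalize $s$ so that $H$ has order $1$. The index is then $|s|$. By (1) and (3),

$$\sum_ia_if(b_i)\ \text{ has order at least }\tfrac12\quad\text{for every }f\in I.\tag{4}$$

If $f\in I$ is nonnegative, then each $f(b_i)$ separately has order at least $1/2$, because the $a_i$ are bounded below near $\omega_0$. In particular, $f(b_i)=0$ at $\omega_0$.

**Proof of Theorem 3(a).** Put

$$S_1=\prod_{c=0}^3(y_1-c),\qquad S_2=\prod_{c=0}^3(y_2-c),\qquad S_3=\prod_{c\in\{0,7,8,9\}}(y_1+y_2-c).$$

Let $Z$ be the set of points where at least two of these vanish. All three vanish only at $0$, so $|Z|=3\cdot15+1=46$. Give the points of $Z$ any positive weights summing to $1$. We use

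$$F=S_1S_2S_3,\qquad G=(S_1S_2)^2+(S_1S_3)^2+(S_2S_3)^2,$$

both of which lie in $I$. This pair is modelled on the familiar example $xyz$, which is singular along the three coordinate axes but is not in the square of their ideal.

*Lower bound for $\Lambda$.* The real zero set of $G$ is $Z$, so every component of $\omega_0$ lies in $Z$. Let $\xi_i$ be the linear part of $b_i-b_i(\omega_0)$ in the chosen coordinates. The $2l$ entries of the $\xi_i$ are independent linear forms.

Near $z\in Z\setminus\{0\}$ we have $G\asymp|y-z|^2$ and $|F|\le CG$. So if $b_i(\omega_0)\ne0$, the entries of $\xi_i$ have order at least $1/4$, and $F(b_i)$ has order at least $1/2$.

By (4), the sum of $a_iF(b_i)$ over the components at $0$ then has order at least $1/2$. Its cubic part is a combination, with nonzero coefficients, of the forms $\chi(\xi_i)$, where $\chi(y)=y_1y_2(y_1+y_2)$. For each of the other components, $\chi(\xi_i)$ has order at least $3/4$. Adding these gives a cubic form

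$$\sum_{i=1}^lc_i\,\chi(\xi_i),\qquad c_i\ne0,$$

of order at least $1/2$. A binary cubic with distinct roots is a sum of two cubes of independent complex linear forms. Lemma 3, with $h=2l$ and $e=3$, gives $|s|\ge l/3$.

*Upper bound for $\lambda$.* We first show that every $f\in J$ vanishes to order at least $3$ at $0$. Let $c_0$ be the coefficient of $y_2^{16}$ in $f$. Each of the lines $y_1=1,2,3$ contains eight points of $Z$, which are double zeros of $f$. Hence $f=c_0(S_2S_3)^2$ on these lines, and

$$f-c_0(S_2S_3)^2=(y_1-1)(y_1-2)(y_1-3)\,f_1,\qquad\deg f_1\le13 .$$

The line $y_1=0$ contains seven points of $Z$. On it, $f_1$ has $14$ zeros counted with multiplicity, so it vanishes identically. Therefore the restriction of $f$ to $y_1=0$ vanishes to order at least $4$ at $0$. The same argument applies to $y_2=0$ and to $y_1+y_2=0$. The quadratic part of $f$ at $0$ thus vanishes on three lines and is zero.

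Choose $r\in\{46,47\}$ so that $k=l-r$ is even, and put $\delta=\eta^{1/2}$. For the free components write $b_i=\delta\theta_i$ with $|\theta_i|\le1$. Let each $a_i$ range over one small interval about their common value at $\omega_*$. By Taylor's formula, the inequalities of Lemma 4 hold whenever

$$\Big|\sum_{i>r}a_i\,(\theta_i,\theta_i^{\otimes3})\Big|\le\delta.\tag{5}$$

This vector lies in a space of dimension $2+4=6$.

Choose the pairs $(a_i,\theta_i)$ independently and uniformly. Let $X$ and $X'$ be the sums in (5) over the two halves of the free components. Each summand is odd in $\theta_i$, so $X$ and $-X'$ are independent, bounded and identically distributed.

Partition their range into $O(\delta^{-6})$ cells of diameter at most $\delta$. By the Cauchy–Schwarz inequality, they fall in the same cell with probability at least $c\,\delta^6$. So (5) holds on a set of free components of volume at least $c\,\delta^{2k+6}=c\,\eta^{k+3}$. Lemma 4 gives

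$$\lambda\le\frac{3r}2+\frac{l-r+3}4\le\frac l4+60.\qquad∎$$

**Proof of Theorem 3(b).** Here $\nu\ge3$. Let $Q$ be a nondegenerate indefinite quadratic form on $\mathbf R^\nu$, and let $\rho=|y|^2$. For integers $k\ge1$ and $K>2k$, put

$$P=Q^{2k}+\rho^K-\rho\,y_1^{2K},\qquad m=2\deg P=4K+4 .$$

Near $0$ we have $P\asymp Q^{2k}+\rho^K$. For a unit vector $\theta$ and $t>0$,

$$t^{-2K}P(t\theta)=t^{4k-2K}Q(\theta)^{2k}+1-t^2\theta_1^{2K}.$$

This is positive if $\theta_1=0$. Otherwise it has negative derivative in $t$ and changes sign. Hence the real zero set of $P$ is $\{0\}\cup V$, where $V\ne\emptyset$ and $\nabla P\ne0$ on $V$.

The homogenization $Q^{2k}w^{2K+2-4k}+\rho^Kw^2-\rho\,y_1^{2K}$ is primitive in $\mathbf R[y][w]$ and satisfies Eisenstein's criterion at the prime $\rho$. So $P$ is irreducible over $\mathbf R$. An irreducible polynomial that changes sign generates the ideal of its real zero set [1, Theorem 4.5.1]. Applying this to $\rho f$ shows that $P$ divides every polynomial $f$ vanishing on $V$.

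Since $\mathcal P$ has finite dimension, there is a finite set $Z'\subset V$ such that $P$ divides every $f\in\mathcal P$ vanishing on $Z'$. Take $Z=Z'\cup\{0\}$ with any positive weights, and let $r=|Z|$.

*Upper bound for $\lambda$.* Every $f\in I$ is of the form $Pf_1$. If $f\in J$, then $f_1$ also vanishes on $Z'$, so $f$ is a constant multiple of $P^2$. The inequalities of Lemma 4 therefore hold whenever $|P(b_i)|\le2\eta$ for all free components.

This is the case if $|b_i|\le\eta^{1/(2K)}$ and $|Q(b_i)|\le\eta^{1/(2k)}$. Rescaling as in Theorem 2 shows that this set has volume at least $c\,\eta^\sigma$, where

$$\sigma=\frac1{2k}+\frac{\nu-2}{2K}.$$

Thus $\lambda\le nr/2+l\sigma/4$.

*Lower bound for $\Lambda$.* By (4) with $f=P^2$, each $P(b_i)$ has order at least $1/4$. Suppose that $h$ components of $\omega_0$ lie on $V$, so that the other $l-h$ lie at $0$.

For the former, the linear parts of the $P(b_i)$ are independent. The sum of their squares has order at least $1/2$, so Lemma 3 gives $|s|\ge h/4$.

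For the latter, (1) shows that $Q(b_i)$ has order at least $1/(8k)$. The quadratic part of $\sum Q(b_i)$ over these components has rank $(l-h)\nu$, so Lemma 3 gives $|s|\ge(l-h)\nu/(16k)$.

Eliminating $h$ yields $\Lambda\ge l/(4+16k/\nu)$. Since $r$ does not depend on $l$,

$$\liminf_{l\to\infty}\frac\Lambda\lambda\ge\frac{\nu}{\sigma(\nu+4k)} .$$

The right side tends to $2k\nu/(\nu+4k)$ as $K\to\infty$, and this tends to $\nu/2$ as $k\to\infty$. ∎

## 5. Conclusion

At an interior zero of an analytic Kullback information with $d\ge2$ parameters, one weighted blowup determines the local learning coefficient within the factor $C(d,j)$, and no smaller factor holds in general. The first blowup gives the exact value for the two-component mixture of [7]. Theorem 3 shows that, for some true distributions and priors supported in the interior, no single blowup does so for large trinomial mixtures.

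Two questions remain open. We have not treated centres on the boundary of the parameter space. We also do not know whether $\Lambda/\lambda$ stays bounded over all mixtures with a fixed number of categories.
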